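# Which Diffusions Have Independent Innovations at a Fixed Sampling Step?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a nonexplosive diffusion on an open interval, with $C^1$ coefficients and positive volatility, sampled at one fixed step. When it is stationary with finite variance, we show that its standardized innovations are independent, finitely dependent, or Markov of some finite order only if it is an Ornstein–Uhlenbeck process or an affine image of the exponential of one. They form a Gaussian process only in the first case. Without stationarity or moments, we find all such diffusions whose transition laws belong to one location-scale family. In contrast, a single innovation can have any positive continuous standardized density, if smooth coefficients without a global Lipschitz bound are allowed.

**Keywords:** *Diffusion equation, Embedding problem, Innovations, Location-scale family, Ornstein–Uhlenbeck process.*

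## 1 Introduction

Suppose that a solution of
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$$
is observed at times $0,d,2d,\dots$. To estimate the drift, Arfi [1] uses the regression
$$X_{jd+d}-X_{jd}=\mu_d(X_{jd})+\sigma_d(X_{jd})Y_{jd+d},\tag{1.1}$$
where $\mu_d$ and $\sigma_d^2$ are the conditional mean and variance of the increment, and takes $Y$ to be a stationary Gaussian process. But (1.1) defines $Y$, so its law is imposed by $\mu$ and $\sigma$. For which diffusions is $Y$ Gaussian? For which is it an independent sequence of any law, or a sequence of finite memory?

For small steps, the Euler autoregression is asymptotically equivalent to the diffusion (Genon-Catalot and Larédo [4]). At a fixed step, the closest results concern pairs of variables with constraints on both conditional laws, a subject going back to Narumi [9]; see [2]. Bhattacharyya [3] treated normal conditionals, from which the case of normal transition laws follows readily. Weiss [12] treated reversible linear processes. Hoyer et al. [6] and Zhang and Hyvärinen [13] studied pairs with additive independent noise in both directions, and [13] lists the possible noise laws under smoothness conditions.

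Two obstacles separate these results from our question. First, residuals that are independent of one another need not be independent of the state. For a Gaussian autoregression with coefficient $\rho\in(0,1)$, the variables $X_j-X_{j-1}/\rho$ are independent, yet each is correlated with $X_{j-1}$. Second, reversibility leaves nonlinear solutions. The chain
$$X_{j+1}=\log\frac{1+2e^{X_j}}{2+e^{X_j}}+\varepsilon_{j+1},\tag{1.2}$$
with independent standard logistic noise, is ergodic, reversible and stochastically monotone, and its transition operator is positive definite, just as for a sampled diffusion.

Here we overcome both obstacles and obtain a complete classification. The first is handled by an inequality along closed paths (Lemmas 1 and 2), valid for a general class of Markov chains. The second is handled by a local obstruction to embedding a kernel in a diffusion (Lemma 4).

**Definition.** Laws on $\mathbb R$ are *of one type* if they are images of a single law under increasing affine maps. A *linear diffusion* solves $dZ_t=(\theta_0+\theta_1Z_t)dt+\sigma_0dW_t$ with $\sigma_0>0$. It is an *Ornstein–Uhlenbeck process* if $\theta_1<0$.

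## 2 The Model, the Notation, Some Definitions

Fix $d>0$. We use the following conditions.

**(A.1)** The state space $S$ is an open interval, $\mu,\sigma\in C^1(S)$, and $\sigma>0$.

**(A.2)** From every starting point, the solution stays in $S$ for all time.

**(A.3)** The process is stationary and $E(X_0^2)<\infty$.

All three hold in the setting of [1]. Let $f$ be a positive multiple of $\sigma^{-2}\exp(\int2\mu/\sigma^2)$, normalized under (A.3) to be the density of $X_0$. With $a=\sigma^2f/2$, the generator is $Lu=(au')'/f$. We write $P_t$ for the semigroup and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(f)$.

We recall four standard consequences of (A.1) and (A.2).

**(F.1)** $P_t$ is a self-adjoint contraction semigroup on $L^2(f)$, and $P_t(x,dy)=k_t(x,y)f(y)dy$ with $k_t$ symmetric, continuous and positive [7, §4.11]. We put $p(x,y)=k_d(x,y)f(y)$.

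**(F.2)** For $\varphi\in L^q(f)$, $1\le q\le\infty$, the function $u=P_t\varphi$ and its time derivatives solve $\partial_tu=Lu$ classically for $t>0$. Moreover $P_t$ is bounded from $L^q(f)$ to $C^1(K)$ for compact $K\subset S$. These are the interior parabolic estimates [8]. The equation then shows that $P_t\varphi\in C^3(S)$.

**(F.3)** If such a $\varphi$ is nondecreasing and nonconstant, then $(P_t\varphi)'>0$. This follows from the comparison theorem and the strong maximum principle for $\partial_xu$.

**(F.4)** The function $p$ determines $\mu$ and $\sigma$ (see [5]). Indeed, $f(y)/f(x)=p(x,y)/p(y,x)$, and $P_d$ has only one self-adjoint logarithm.

Under (A.3) we put $m(x)=x+\mu_d(x)$ and $s(x)=\sigma_d(x)>0$. By (F.2) and (F.3), these functions are $C^1$ and $m'>0$. The *innovations* are
$$Y_{jd}=\frac{X_{jd}-m(X_{jd-d})}{s(X_{jd-d})},\qquad j\ge1.$$
They are stationary martingale differences of variance one.

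## 3 Main Results

**Theorem 1.** *Under (A.1)–(A.3), the following are equivalent.*

1. *The innovations are independent.*
2. *They are $r$-dependent for some finite $r$.*
3. *They form a Markov chain of some finite order.*
4. *Either $X=Z$ or $X=c\pm e^Z$, with $Z$ a stationary Ornstein–Uhlenbeck process and $c$ a constant.*

*The innovations form a Gaussian process if and only if $X$ is an Ornstein–Uhlenbeck process.*

**Theorem 2.** *Under (A.1) and (A.2), the laws $P_d(x,\cdot)$, $x\in S$, are of one type if and only if $X=Z$ or $X=c\pm e^Z$ for a linear diffusion $Z$.*

The next theorem shows that the law of a single innovation gives no such rigidity.

**Theorem 3.** *Let $\phi$ be a positive continuous density on $\mathbb R$ with mean $0$ and variance $1$. There is a diffusion on $\mathbb R$ with $C^\infty$ coefficients, satisfying (A.1)–(A.3), which is not an Ornstein–Uhlenbeck process and whose innovations each have density $\phi$.*

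**Corollary 4.** *Assume (A.1)–(A.3) and $S=\mathbb R$. If the innovations are independent, in particular if they form a Gaussian process, then $\sigma_d$ is constant and $\mu_d(x)=(e^{-\theta d}-1)(x-EX_0)$ for some $\theta>0$.*

**Remark.** Read literally, the Gaussian model of [1] therefore has only three parameters. The proofs in [1] use the Gaussian assumption to bound moments of $Y$, so a moment condition is its natural replacement.

**Remark.** For normal $\phi$, Theorem 3 gives uncorrelated normal innovations which, by Theorem 1, are not jointly Gaussian. We do not claim that the coefficients in Theorem 3 can be made globally Lipschitz.

## 4 Preliminary Results

By a linear change of time we take $d=1$ from now on, and we write $k=k_1$.

In Lemmas 1 and 2, $(X_j)$ may be **any** stationary Markov chain on $S$ with finite variance, with positive continuous stationary and transition densities $f$ and $p$, and with $m,s\in C^1$ and $m'>0$. Such a chain is ergodic. We suppose in these two lemmas that $(Y_j)$ is Markov of order $r\ge0$, order $0$ meaning independence.

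Put $T_y(x)=m(x)+s(x)y$. To a step $x\to x'$ in $S$ we attach a *letter*, a *weight* and a *slope*:
$$y=\frac{x'-m(x)}{s(x)},\qquad g(x,y)=s(x)p(x,x'),\qquad\tau(x,x')=T_y'(x)=m'(x)+s'(x)y.$$
Extended by zero, $g(x,\cdot)$ is the density of $Y_1$ given $X_0=x$. At fixed $x'$,
$$\partial y/\partial x=-\tau(x,x')/s(x).\tag{4.1}$$

The map from a path $(x_0,\dots,x_n)$ to $(x_0,y_1,\dots,y_n)$ is a diffeomorphism of $S^{n+1}$ onto an open set $D_n$. Let $\ell(x_0,y)$ be the product of the weights on $D_n$, and zero elsewhere. The density of $(Y_1,\dots,Y_n)$ is
$$q_n(y)=\int f(x)\ell(x,y)dx,\qquad q_0=1.$$
It is lower semicontinuous by Fatou's lemma, and positive on the projection $O_n$ of $D_n$. Hence $\log q_n$ is locally integrable on $O_n$. Set
$$\Gamma(y_0,\dots,y_r)=\log q_{r+1}(y_0,\dots,y_r)-\log q_r(y_0,\dots,y_{r-1}).$$
The Markov property of $Y$ says that, almost everywhere on $O_n$,
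$$\log q_n(y)=\log q_r(y_1,\dots,y_r)+\sum_{j=r+1}^n\Gamma(y_{j-r},\dots,y_j).\tag{4.2}$$

Extend a closed path $x_0,\dots,x_n=x_0$ periodically. Call it *regular* if every string of $r$ consecutive letters is a Lebesgue point of $\log q_r$, and every string of $r+1$ is one of $\log q_{r+1}$. For such a path define
$$A=\sum_{j=1}^n\big[\log g(x_{j-1},y_j)-\Gamma(y_{j-r},\dots,y_j)\big],\qquad\Lambda=\prod_{j=1}^n|\tau(x_{j-1},x_j)|.$$
The following bound is in the spirit of Ruelle's entropy inequality [11].

**Lemma 1.** *Every regular closed path satisfies $A\le\log\max(1,\Lambda)$.*

**Proof.** Let $y=(y_1,\dots,y_n)$, and let $y^N$ be this word repeated $N$ times. Average (4.2) over a cube centred at $y^N$ and let the cube shrink. Lower semicontinuity on the left and regularity on the right give
$$\log q_{Nn}(y^N)\le N\sum_{j=1}^n\Gamma(y_{j-r},\dots,y_j)+O(1).$$

The map $T=T_{y_n}\circ\dots\circ T_{y_1}$ fixes $x_0$, and $|T'(x_0)|=\Lambda$. Given $\varepsilon>0$, put $K=e^\varepsilon\max(1,\Lambda)$. Choose $\delta>0$ such that $|T'(x)|\le K$ and $\ell(x,y)\ge e^{-\varepsilon}\ell(x_0,y)$ for $|x-x_0|\le\delta$. If $|x-x_0|\le\delta K^{-N}$, the first $N$ iterates of $x$ stay within $\delta$ of $x_0$. Therefore
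$$q_{Nn}(y^N)\ge c\,K^{-N}e^{-N\varepsilon}\ell(x_0,y)^N,$$
with $c>0$ independent of $N$. Compare the two bounds, and let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 2.** *The law $g(x,\cdot)$ does not depend on $x$.*

**Proof.** Let
$$I=E\big[\log g(X_r,Y_{r+1})-\Gamma(Y_1,\dots,Y_{r+1})\big]\in[0,\infty].$$
This is the mean relative entropy of $g(X_r,\cdot)$ with respect to the law of $Y_{r+1}$ given $Y_1,\dots,Y_r$. In particular, the negative part of the integrand is integrable. We first prove that $I=0$.

We shall apply Lemma 1 to the closed paths
$$X_0,\dots,X_n,Z_0,\dots,Z_{r+2},X_0,\tag{4.3}$$
for large $n$. The vector $Z$ will be independent of $X$, and chosen so that every string of $r+1$ consecutive letters has an absolutely continuous law. Then (4.3) is almost surely regular. A bounded number of terms of its sum $A_n$ involve $Z$. Each of them involves at most one end of the sample, so its law does not depend on $n$. The ergodic theorem thus gives
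$$A_n/n\to I\quad\text{in probability}.\tag{4.4}$$

The choice of $Z$ depends on the zeros of $\tau$. Let $C$ be the set of $x$ such that $\tau(x,x')=0$ for some $x'\in S$, and put $\kappa=-m'/s'$. Since $m'>0$, we have $x\in C$ exactly when $s'(x)\ne0$ and $T_{\kappa(x)}(x)\in S$. So $C$ is open. Also let $U(x')$ be the open set $\{x:\tau(x,x')\neq0\}$.

*Case 1: $\kappa$ is nonconstant on some compact interval $C_0\subset C$.*

Every $U(x')$ is nonempty. Otherwise the letter of $x\to x'$ would equal $\kappa(x)$ for all $x$, and would be constant by (4.1).

Let $V$ be uniform on the interval $\kappa(C_0)$. Let $Z_{r+1}$ be its smallest preimage in $C_0$, and put $Z_{r+2}=T_V(Z_{r+1})$. For $i=r,\dots,0$ in turn, draw $Z_i$ from $f$ conditioned on $U(Z_{i+1})$.

The letters of the segment $Z_0,\dots,Z_{r+2},X_0,\dots,X_r$ have a joint density. Indeed, $V$ has a density. Going backwards, each earlier letter has a conditional density by (4.1). Going forwards, each later letter has one because $X$ is independent of $Z$. Any string of $r+1$ letters not contained in this segment involves only states among $X_0,\dots,X_n,Z_0,\dots,Z_r$, which have a joint density. So $Z$ has the required property.

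The step $Z_{r+1}\to Z_{r+2}$ has slope zero. Hence $\Lambda=0$, Lemma 1 gives $A_n\le0$, and $I=0$ by (4.4).

*Case 2: $C$ is empty, or $\kappa$ is locally constant on $C$.*

If $C$ has a component, then on it $T_\kappa'=0$, so $T_\kappa$ equals a constant $x^*\in S$. Both identities extend to the closure of the component in $S$, and this closure therefore lies in $C$. The component is then all of $S$, and $\tau(x,x')=s'(x)(x'-x^*)/s(x)$.

Thus, whether or not $C$ is empty, $U(x')=S$ for all $x'$ with at most one exception. By (4.1), the letter is then a strictly monotone function of $x$. The density of $Y_1$ given $X_1=x'$ is consequently
$$\tilde g(x',y)=\frac{f(x)g(x,y)}{f(x')|\tau(x,x')|}.$$
Put $\tilde\Gamma(y_0,\dots,y_r)=\log q_{r+1}(y_0,\dots,y_r)-\log q_r(y_1,\dots,y_r)$. Around a regular closed path with $\Lambda>0$, the factors $f$ cancel and the sums of $\Gamma$ and $\tilde\Gamma$ agree. Hence
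$$A-\log\Lambda=\sum_j\big[\log\tilde g(x_j,y_j)-\tilde\Gamma(y_j,\dots,y_{j+r})\big].$$

Take the $Z_i$ independent with density $f$. As in (4.4), $(A_n-\log\Lambda_n)/n\to\tilde I$ in probability. Here $\tilde I\in[0,\infty]$ is the mean relative entropy of $\tilde g(X_1,\cdot)$ with respect to the law of $Y_1$ given $Y_2,\dots,Y_{r+1}$. Lemma 1 yields $\min(I,\tilde I)=0$. (The alternative $\tilde I=0$ is of the kind considered by Rogers and Pitman [10].)

Suppose that $\tilde I=0$. Then, almost everywhere on the open set $D_r$, the law $\tilde g(x_1,\cdot)$ is a function of $(y_2,\dots,y_{r+1})$. By Fubini's theorem it is almost everywhere constant near each $x_1$, hence on $S$. So $Y_1$ is independent of $X_1$. This is impossible, because $EY_1=0$ and $E(X_1Y_1)=E\,s(X_0)>0$. Thus $I=0$ in this case too.

*Conclusion.* Since $I=0$, the law $g(x_r,\cdot)$ is a function of $(y_1,\dots,y_r)$ almost everywhere on $D_r$. The map $x\mapsto g(x,\cdot)$ is weakly continuous. It follows that, throughout $D_r$, the law $g(x_r,\cdot)$ is locally constant in $x_0$ when the letters are held fixed.

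In both cases, every point of $S$ but at most one is the end $x_r$ of a path with nonzero slopes. Along such a path, $x_0\mapsto x_r$ is a local diffeomorphism. So $x\mapsto g(x,\cdot)$ is locally constant off at most one point. Being continuous, it is constant. ∎

We now return to diffusions, and assume only (A.1) and (A.2) in Lemmas 3 and 4. The differentiation in the next proof follows [6], and the three noise laws that arise are those of [13]. We give the argument in full, since the required regularity has to be derived here.

**Lemma 3.** *Suppose that $S=\mathbb R$ and $p(x,y)=e^{G(y-b(x))}$ for some functions $G$ and $b$. Then one of the following holds.*

*(i) $b(x)-x$ is constant.*

*(ii) $G$ is quadratic, and $b$ is affine and increasing.*

*(iii) $k(x,y)=h(x)h(y)(1-\zeta(x)\zeta(y))^{-\nu}$, where $\nu>0$, $h$ is positive and continuous, and $\zeta:\mathbb R\to(-1,1)$ is smooth and vanishes exactly at $0$.*

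**Proof.** *Regularity.* The function $k(x,\cdot)=P_{1/2}k_{1/2}(x,\cdot)$ is $C^3$ and $f$ is $C^1$, so $G\in C^1$. We have $P_1\arctan=\Phi\circ b$, where $\Phi(t)=\int\arctan(t+u)e^{G(u)}du$ is smooth with $\Phi'>0$. By (F.2) and (F.3), $b\in C^3$ and $b'>0$.

Fix $x$. By (F.2) there is $e\in L^2(f)$ with $(P_{1/2}\varphi)'(x)=\langle e,\varphi\rangle$ for all $\varphi\in L^2(f)$. Computing $(P_1\varphi)'(x)$ in two ways for $\varphi\in C_c^\infty$ gives
$$-b'(x)G'(y-b(x))k(x,y)=P_{1/2}e(y).$$
Hence $G\in C^4$. Then $F(y):=\log f(y)=G(y-b(x))-\log k(x,y)$ is $C^3$.

*A Riccati equation.* The symmetry of $k$ gives
$$\pi(x,y):=F(x)+G(y-b(x))=F(y)+G(x-b(y)).$$
The second expression shows that $\pi_{xx}=-\pi_{xy}/b'(y)$. Put $u=y-b(x)$, $\alpha=F''/b'$ and $\beta=-b''/b'$. Inserting the first expression, we get, wherever $G''(u)\ne0$,
$$\frac1{b'(y)}=b'(x)+\frac{\alpha(x)+\beta(x)G'(u)}{G''(u)}.\tag{4.5}$$

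Since $e^G$ is integrable, the open set $\{G''<0\}$ has a component $J$. If $\alpha\equiv\beta\equiv0$, then $b'$ is constant and (4.5) gives $b'=1$, which is (i).

Otherwise fix $x$ with $(\alpha(x),\beta(x))\ne(0,0)$. On $J$ write $z=G'(u)$ and $G''(u)=w(z)$, where $w\in C^2$. Differentiating (4.5) in $x$ at fixed $y$ gives
$$(\alpha+\beta z)w'(z)-2\beta w(z)+(\alpha'+\beta'z)/b'=0.$$
If $\beta=0$, then $w'$ is affine. If $\beta\ne0$, then $w$ is an affine function plus $C_\pm(\alpha+\beta z)^2$ on the two sides of $-\alpha/\beta$, and the constants match because $w\in C^2$. So $w$ is a polynomial of degree at most two.

At a finite endpoint of $J$, the nonconstant solution $z=G'$ of $z'=w(z)$ would reach an equilibrium, which is impossible. Hence $J=\mathbb R$. We now use the symmetry in $x,y$ of
$$\partial_x\partial_y\log k(x,y)=-b'(x)G''(y-b(x)).\tag{4.6}$$

*Degree 0.* Here $G''$ is constant, so $b'$ is constant. This is (ii).

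*Degree 1.* Here $G''(u)=-Ce^{\lambda u}$ with $\lambda\ne0$. Symmetry gives $b'(x)e^{-\lambda b(x)}=ce^{\lambda x}$ with $c>0$. Then $e^{-\lambda b(x)}+ce^{\lambda x}$ is constant on $\mathbb R$, which is absurd.

*Degree 2.* A nonconstant solution defined on all of $\mathbb R$ runs between two distinct real roots of $w$. Therefore
$$G''(u)=-\frac{\nu\lambda^2e^{\lambda(u-u_0)}}{(1+e^{\lambda(u-u_0)})^2},\qquad\nu,\lambda>0.$$
Put $\xi=e^{\lambda x}$, $\eta=e^{\lambda y}$ and $M(\xi)=e^{\lambda(b(x)+u_0)}$. Then (4.6) becomes
$$\frac1\nu\,\partial_\xi\partial_\eta\log k=\frac{M'(\xi)}{(M(\xi)+\eta)^2}=\frac{M'(\eta)}{(M(\eta)+\xi)^2}.$$
Setting $\eta=1$ and integrating shows that $M(\xi)=(c_0+c_1\xi)/(\bar c_1+c_2\xi)$. Since $M$ is positive and increasing on $(0,\infty)$, the coefficients can be taken nonnegative, with $\Delta=c_1\bar c_1-c_0c_2>0$. The displayed quantity equals $\Delta/B(\xi,\eta)^2$, where
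$$B(\xi,\eta)=c_0+c_1\xi+\bar c_1\eta+c_2\xi\eta.$$
Symmetry forces $\bar c_1=c_1$. As $\partial_\xi\partial_\eta\log B=-\Delta/B^2$, we obtain $k=h_0(x)h_0(y)B^{-\nu}$ with $h_0$ positive and continuous. Finally,
$$B(\xi,\eta)B(1,1)=B(\xi,1)B(\eta,1)-\Delta(\xi-1)(\eta-1).$$
This gives (iii) with $\zeta=\sqrt\Delta\,(\xi-1)/B(\xi,1)$. We have $|\zeta|<1$ because $B(\xi,\xi)>0$. ∎

The kernel of the chain (1.2) has the form (iii), with $\nu=2$. To exclude it we must use continuous time.

**Lemma 4.** *Suppose that*
$$k(x,y)=h(x)h(y)\sum_{n\ge0}\gamma_n\zeta(x)^n\zeta(y)^n,\qquad\gamma_n\ge0,$$
*where $h$ is positive and continuous, and $\zeta\in C^1(S)$ has a zero but does not vanish identically. Then $\gamma_{2n}\le C^n/(2n)!$ for some $C$ and all $n\ge1$.*

**Proof.** Put $u=\sqrt{\gamma_{2n}}\,h\zeta^{2n}$. The kernel $k(x,y)-u(x)u(y)$ is positive semidefinite, and $k(x,y)=\langle k_{1/2}(x,\cdot),k_{1/2}(y,\cdot)\rangle$. So $k_{1/2}(x,\cdot)\mapsto u(x)$ extends to a linear functional of norm at most one. In other words, $u=P_{1/2}\varphi$ with $\|\varphi\|\le1$.

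Choose $x_0,x_1$ with $\zeta(x_0)=0\ne\zeta(x_1)$, and let $K$ be the segment between them. Since $L^nu=P_{1/4}(L^nP_{1/4}\varphi)$, fact (F.2) and the spectral theorem give
$$\sup_K|L^nu|\le C\sup_{\lambda\ge0}\lambda^ne^{-\lambda/4}\le C(4n)^n.$$

Define
$$\mathcal Jv(x)=\int_{x_0}^x\frac1{a(y)}\int_{x_0}^yv(z)f(z)\,dz\,dy.$$
We claim that $u=\mathcal J^jL^ju$ for $0\le j\le n$. Assume this for some $j<n$, and put $v=L^ju\in C^2$. If $v(x_0)\neq0$, then $|u(x)|$ is of exact order $|x-x_0|^{2j}$ near $x_0$. If $v(x_0)=0\ne v'(x_0)$, it is of exact order $|x-x_0|^{2j+1}$. Both contradict $u(x)=O(|x-x_0|^{2n})$. So $v(x_0)=v'(x_0)=0$ and $v=\mathcal JLv$, which proves the claim.

Since $f$ and $1/a$ are bounded on $K$, it follows that
$$\sqrt{\gamma_{2n}}\,h(x_1)\zeta(x_1)^{2n}=|\mathcal J^nL^nu(x_1)|\le C_1^{\,n}\,n^n/(2n)!.$$
Square this and use $n^{2n}\le e^{2n}(2n)!$. ∎

The last lemma serves for Theorem 3. A *block* is a triple $(H,f,a)$ in which $H$ is a compact interval, $f\in C^\infty(\mathbb R)$ is positive in the interior of $H$ and zero elsewhere, and $a\in C^\infty(H)$ is positive. The form $\int_Hau'^2$ on $L^2(f)$ defines a diffusion with generator $(au')'/f$, reflected at the ends of $H$. For $u=P_t\varphi$ the spectral theorem gives
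$$\|u\|^2+\int_Hau'^2+\|Lu\|^2\le C_t\|\varphi\|^2,\tag{4.7}$$
with $C_t$ independent of the block. In particular, $k$ is continuous on $H^2$.

Start this diffusion from the finite measure $f\,dx$. Then $Y_1$ has density
$$g(y)=\int_Hf(x)s(x)p(x,T_y(x))dx.\tag{4.8}$$
A probability density bounded by $C$ has variance at least $1/(12C^2)$. So $s$ is bounded below, and $g$ is continuous with compact support. Also $\int g=\int y^2g=\int f$ and $\int yg=0$.

Let $H^*$ be a unit interval meeting $H$ only at an endpoint $c$. Let $f^*$ be smooth, positive in the interior of $H^*$ and zero elsewhere. Let $\psi$ be the density of the image of $f^*dx$ under the increasing affine map that standardizes it.

For small $\delta$ put $J=[c-\delta,c+\delta]$, and form a block $(H\cup H^*,f_\delta,a_\delta)$ as follows. The function $f_\delta$ is $f+f^*$ plus a smooth bump supported in $J$, positive at $c$, with values in $[0,\delta]$. The function $a_\delta$ equals $a$ on $H\setminus J$ and $1/\delta$ on $H^*\setminus J$, and $\int_Jdx/a_\delta=\delta^{-1/4}$.

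**Lemma 5.** *As $\delta\to0$, the densities $g_\delta$ of these blocks converge uniformly to $g+\psi$, and their supports stay in a fixed compact set.*

**Proof.** Consider functions $u$ for which the left side of (4.7), computed in the new block, is bounded. They are uniformly bounded and equicontinuous on each side of $J$. Their oscillation on $H^*\setminus J$ is $O(\delta^{1/2})$.

On $J$, the oscillation of $a_\delta u'$ is at most $\int_J|L_\delta u|f_\delta=O(\delta^{1/2})$. Since $\int_J(a_\delta u')\,dx/a_\delta=O(1)$, we obtain
$$\sup_J|a_\delta u'|=O(\delta^{1/4}),\qquad\int_J|u'|=O(1).\tag{4.9}$$
So these functions are uniformly bounded on $J$ as well. By duality, $\|k^\delta_{1/2}(x,\cdot)\|$ is bounded uniformly in $x$ and $\delta$. All these estimates therefore apply to $u=k^\delta(x,\cdot)$.

Let $\varphi,\chi$ be smooth and compactly supported in the interior of $H$. Put $u=P_t^\delta\varphi$ and $v=P_{1-t}\chi$. For small $\delta$ we have $L_\delta\varphi=L\varphi$, so (4.9) holds uniformly for $0\le t\le1$. The time derivative of $\int_{H\setminus J}uvf$ is $\pm(au'v-uav')$, evaluated at the endpoint of $J$ in $H$. It tends to zero uniformly, by (4.9) and the Neumann condition for $v$ at $c$.

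Integrating over $t$ shows that $k^\delta\to k$ weakly on $H^2$. By equicontinuity the convergence is locally uniform on $(H\setminus\{c\})^2$. Since $k(x,\cdot)f$ has mass one, $k^\delta$ tends to zero between $H\setminus\{c\}$ and $H^*\setminus\{c\}$. The oscillation bound then gives $k^\delta\to1/\int f^*$ on $(H^*\setminus\{c\})^2$.

The kernels $k^\delta$ are bounded, and $f_\delta$ is small near $c$. Hence for each $x\ne c$ the density $p_\delta(x,\cdot)$ converges uniformly, to $p(x,\cdot)$ if $x\in H$ and to $f^*/\int f^*$ if $x\in H^*$. Its mean and variance converge too. The $p_\delta$ are uniformly bounded, so the $s_\delta$ are uniformly bounded below, which controls the supports. Dominated convergence in (4.8), applied to the supremum over $y$, finishes the proof. ∎

The same oscillation bound shows that the single block $(H^*,f^*,1/\delta)$ has $g_\delta\to\psi$ in the same sense.

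## 5 Proof of the Main Results

### 5.1 Proof of Theorem 2

A linear diffusion satisfies $Z_1=\rho Z_0+\varepsilon$, with $\varepsilon$ normal and independent of $Z_0$. Hence $Z$ and $c\pm e^Z$ have transition laws of one type.

Conversely, suppose that the laws $P_1(x,\cdot)$ are of one type. Each has support $\bar S$, so the affine maps between them preserve $\bar S$. If $S$ were bounded, all these laws would coincide, contrary to (F.3).

Let $S=\mathbb R$. The quantile function of $P_1(x,\cdot)$ is $b(x)+\lambda(x)Q$, where $Q$ is unbounded in both directions. By comparison it is nondecreasing in $x$, which forces $\lambda$ to be constant. So Lemma 3 applies.

In case (i), every translate of the diffusion has the same $p$. By (F.4), $\mu$ and $\sigma$ are constant. In case (ii), $p$ is the transition density of a linear diffusion, and (F.4) identifies $X$ with it. In case (iii), Lemma 4 applies with
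$$\gamma_n=\frac{\nu(\nu+1)\cdots(\nu+n-1)}{n!}\ge\frac\nu n\qquad(n\ge1),$$
which contradicts its conclusion. So $X$ is linear.

If $S$ is a half-line with endpoint $c$, the affine maps are dilations about $c$. Then $\log|X-c|$ satisfies (A.1) and (A.2) on $\mathbb R$, and its transition laws are translates of one another. By the preceding case it is linear. ∎

### 5.2 Proof of Theorem 1

Under statement 4, the innovations are independent standardized normal variables, or independent standardized lognormal variables up to sign. So 4 implies 1. Clearly 1 implies 2 and 3.

Assume 2. Let $\Phi$ be a bounded centred function of $Y_1,\dots,Y_n$, and let $\psi$ be bounded. Put $u(x)=E(\Phi\mid X_n=x)$ and $v(x)=E(\psi(Y_1)\mid X_0=x)$. For $j\ge0$,
$$E[\Phi\,\psi(Y_{n+j+1})]=\langle u,P_1^jv\rangle=\int_{(0,1]}\lambda^j\,\omega(d\lambda),$$
where $\omega$ is a finite signed spectral measure. There is no mass at $0$ because $P_1=e^L$ is injective. The left side vanishes for $j\ge r$. By the Weierstrass theorem $\lambda^r\omega=0$, so $\omega=0$. Taking $j=0$ shows that $Y_{n+1}$ is independent of $Y_1,\dots,Y_n$. Thus 2 implies 1.

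Assume 3. By Lemma 2 the transition laws are of one type. Theorem 2 gives $X=Z$ or $X=c\pm e^Z$ with $Z$ linear, and stationarity forces $\theta_1<0$. Thus 3 implies 4.

Finally, the innovations are uncorrelated, so they are independent if they form a Gaussian process. Then 4 holds, and the lognormal alternative is excluded. The converse is clear. ∎

### 5.3 Proof of Theorem 3

We construct blocks $(H_n,f_n,a_n)$ whose densities satisfy
$$g_n<\phi\ \text{ everywhere},\qquad\int(\phi-g_n)\le2^{-n}.$$
Start with no block and $g_0=0$. Given $g_n$, the remainder $R=\phi-g_n$ is positive and continuous, with $\int R=\int y^2R=:w$ and $\int yR=0$.

Choose a smooth $\psi<R$, positive on a bounded open interval and zero elsewhere, with $\int\psi=\int y^2\psi=w/2$ and $\int y\psi=0$. To obtain it, smooth and cut off $R/2$, and correct the three moments by small multiples of three fixed bumps supported in $(-1,1)$.

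Transport $\psi\,dy$ by an increasing affine map onto a unit interval adjacent to $H_n$, using the right and left sides alternately. Lemma 5, with $\delta<1/2$ small enough, gives the next block. For $n=0$ use a single block on $[0,1]$.

The intervals $H_n$ exhaust $\mathbb R$, and the pairs $(f_n,a_n)$ are eventually constant on each compact set. Their limit $(f,a)$ is smooth and positive, with $f_n\uparrow f$ and $\int f=1$. The mass added at stage $n+1$ is at most $2^{-n}$ and lies within distance $n+1$ of the origin. Hence $\int x^2f<\infty$.

Put $\sigma^2=2a/f$ and $\mu=a'/f$. Each junction contributes at least $1$ to $\int dx/a$, so this integral diverges at both ends. The diffusion is therefore recurrent, with stationary density $f$. Its drift vanishes on an interval, so it is not an Ornstein–Uhlenbeck process.

The $n$th block and the limit diffusion have the same coefficients on intervals exhausting $\mathbb R$. By nonexplosion, the distributions of $(X_0,X_1)$ converge in total variation. Their marginals are dominated by $f$, so $X_1^2$ is uniformly integrable. Hence $m_n\to m$ and $s_n\to s$ in $f$-measure, and the law of $Y_1$ is the weak limit of $g_n\,dy$. This limit is $\phi\,dy$. ∎

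### 5.4 Proof of Corollary 4

When $S=\mathbb R$, Theorem 1 leaves only $dX_t=-\theta(X_t-c)dt+\sigma_0dW_t$, with $\theta>0$ and $c=EX_0$. For a general step $d$ this gives $\mu_d(x)=(e^{-\theta d}-1)(x-c)$ and $\sigma_d^2=\sigma_0^2(1-e^{-2\theta d})/(2\theta)$. ∎
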